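\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tail}{\overline{\Phi}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Stochastic comparisons of Airy$_\beta$ points\\ of different ranks and temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\lambda_k^\beta$ be the $k$-th largest point of the Airy$_\beta$ process. If $\lambda_k^\beta$ stochastically dominates $\alpha\lambda_{k'}^{\beta'}$ with $\alpha>0$, then $(\beta'/\beta)^{1/3}\le\alpha\le(\beta'k'/\beta k)^{2/3}$. This range is empty when $k'\sqrt{\beta'}<k\sqrt\beta$. We prove that domination holds throughout the range as soon as $k'\sqrt{\beta'}-k\sqrt\beta$ exceeds a constant depending only on $\beta$ and $\beta'$. The reason is that the law of $\sqrt\beta$ times the number of points above a level $\beta^{-1/3}x$ does not depend on $\beta$, up to a displacement of its quantiles that is bounded uniformly over all quantiles and all $x$.
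\end{abstract}

\section{Introduction}

The symmetrized last passage models of Baik and Rains \cite{BR} can be built from one family of weights, and this orders the Tracy--Widom laws with $\beta=1,2,4$. Pedreira \cite{P} extended the ordering to all $\beta>0$ using the stochastic Airy operator of Ram\'irez, Rider and Vir\'ag \cite{RRV}. Her comparison matches points of equal rank and goes in one direction. We show that if the rank changes with $\beta$, any two temperatures can be compared in both directions, at the cost of a bounded number of ranks. The results are stated below. Section \ref{background} contains the background, and Sections \ref{second} and \ref{first} contain the proofs.

Let $\lambda_1^\beta>\lambda_2^\beta>\cdots$ be the points of the Airy$_\beta$ process, so that $\lambda_1^\beta=TW_\beta$. Write $\succeq$ for stochastic domination. It is shown in \cite[Section 3]{P} (see also \cite[Theorem 1.8]{B2}) that for $\beta'\ge\beta$ and every $k$,
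\begin{equation}\label{pedreira}
\lambda_k^\beta\succeq\alpha\lambda_k^{\beta'}\qquad\text{if}\quad(\beta'/\beta)^{1/3}\le\alpha\le(\beta'/\beta)^{2/3}.
\end{equation}
For $k=1$ she also shows that no other $\alpha>0$ works. Baslingker \cite{B1,B2} found versions for finite matrices.

At the exponent $1/3$ there is also an identity between different ranks. For every integer $m\ge2$, Forrester's decimation theorem \cite{F} implies that $\lambda_{mk}^{2/m}$ has the law of $m^{2/3}\lambda_k^{2m}$. The product of the rank and $\sqrt\beta$ is the same on both sides. The Coulomb fluid heuristic \cite{Dy,FW}, in which each particle carries a charge $\sqrt\beta$, suggests that this product should govern the comparison of any two temperatures. Put
\[
Q_\beta=\frac{\sqrt\beta}{2}+\frac1{\sqrt\beta}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $\beta,\beta',\alpha>0$ and all integers $k,k'\ge1$. If
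\begin{equation}\label{gap}
k'\sqrt{\beta'}-k\sqrt\beta\ge C(Q_\beta+Q_{\beta'}),
\end{equation}
then $\lambda_k^\beta\succeq\alpha\lambda_{k'}^{\beta'}$ if and only if
\begin{equation}\label{range}
\left(\frac{\beta'}{\beta}\right)^{1/3}\le\alpha\le\left(\frac{\beta'k'}{\beta k}\right)^{2/3}.
\end{equation}
Condition \eqref{range} is necessary even without \eqref{gap}. In particular, no $\alpha$ works if $k'\sqrt{\beta'}<k\sqrt\beta$.
\end{theorem}

No order between $\beta$ and $\beta'$, or between $k$ and $k'$, is assumed. Given $\beta,\beta'$ and $k$, the theorem finds all admissible $\alpha$ except for a number of ranks $k'$ that is bounded independently of $k$. We do not settle those remaining ranks. Some hypothesis like \eqref{gap} is needed, and its order is correct when $\beta$ is fixed and $\beta'$ tends to $0$ or $\infty$. This is explained at the end of Section \ref{first}.

As an example, a point at any temperature lies between points of the determinantal Airy process. With another absolute constant $C$, and for positive integers $k_\pm$,
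\[
2^{1/3}\lambda^2_{k_-}\succeq\beta^{1/3}\lambda_k^\beta\succeq2^{1/3}\lambda^2_{k_+}
\qquad\text{if}\quad k_-+CQ_\beta\le k\sqrt{\beta/2}\le k_+-CQ_\beta .
\]

Theorem \ref{main} rests on a description of the rescaled counting function
\[
U_\beta(t)=\frac{\sqrt\beta}{2}\,\#\{k:\lambda_k^\beta>(4/\beta)^{1/3}t\}
\]
by a function that does not involve $\beta$. For $E\ge E_*(t):=-\frac12\min(t,0)^2$, let
\[
\Psi(t,E)=\int_\RR\Big(\sqrt{(w^2-t)^2+2E}-(w^2-t)\Big)dw .
\]
Let $E(t,s)$ be the solution of $\Psi(t,E)=s$ if there is one, and $E_*(t)$ otherwise. Define
\[
\Lambda_t(s)=\int_t^\infty E(t',s)\,dt'.
\]
This is a convex function of $s$ vanishing at $0$. For any such function $K$, write
\[
\zeta_K(u)=\Big(2\sup_{s\ge0}(su-K(s))\Big)^{1/2}-\Big(2\sup_{s\le0}(su-K(s))\Big)^{1/2}\in[-\infty,\infty].
\]
At most one of the two terms is nonzero. Let $\tail$ be the upper tail of the standard normal law.

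\begin{theorem}\label{count}
There is an absolute constant $C$ such that for all $\beta>0$ and $t,s,u\in\RR$,
\begin{gather}
\big|\log\EE e^{sU_\beta(t)}-\Lambda_t(s)\big|\le CQ_\beta|s|,\label{laplace}\\
\tail\big(\zeta_{\Lambda_t}(u+CQ_\beta)\big)\le\PP(U_\beta(t)\ge u)\le\tail\big(\zeta_{\Lambda_t}(u-CQ_\beta)\big).\label{sandwich}
\end{gather}
Consequently, for each fixed $t$ and any $\beta,\beta'>0$, there is a coupling in which
\[
|U_\beta(t)-U_{\beta'}(t)|\le C(Q_\beta+Q_{\beta'})\quad\text{almost surely.}
\]
\end{theorem}

We make no claim about a coupling that works for all $t$ at once.

For fixed $\beta$, several regimes of Theorem \ref{count} have been studied separately. Finer asymptotics are known for the right tail of $\lambda_1^\beta$ \cite{DV}, for the left tail at a fixed rank \cite{LZ}, and for bounded $s$ as $t\to-\infty$ \cite{N}. Right tail exponents at a fixed rank appear in \cite{B2}, and a large deviation principle in \cite{Z}. A stochastic ordering requires one estimate that covers these regimes and all the transitions between them, with an error of a bounded number of particles.

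We obtain it from approximate martingales for the Riccati diffusion. Similar changes of measure were used by Holcomb and Valk\'o \cite{HV} for large deviations in the bulk. The passage from \eqref{laplace} to \eqref{sandwich} uses Nikeghbali's theorem \cite{N} that the count is a sum of independent Bernoulli variables. The form of \eqref{sandwich} is modelled on the binomial inequality of Zubkov and Serov \cite{ZS}.

\section{The Riccati diffusion and the function $\Lambda$}\label{background}

Throughout, $\sigma=2/\sqrt\beta$ and $Q=Q_\beta=1/\sigma+\sigma/2$. Thus $Q\ge\sqrt2$, $1/\sigma\le Q$ and $\sigma\le2Q$. The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, are absolute.

The numbers $-\lambda_k^\beta$ are the eigenvalues of $-\frac{d^2}{dx^2}+x+\sigma b_x'$ on the half line with Dirichlet boundary condition, where $b'$ is white noise. By \cite{RRV}, the number of points above $x_0$ has the law of the number of explosions of $dp=\sigma\,dB+(x-p^2)dx$, started from $+\infty$ at time $x_0$ and restarted there after each explosion. The substitution $x=\sigma^{2/3}t$, $p=-\sigma^{1/3}W$ gives
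\[
dW=\sigma\,dB+\sigma A(t,W)\,dt,\qquad A(t,w)=w^2-t .
\]
The process $W$ explodes to $+\infty$ and restarts from $-\infty$. Let $N(a,b)$ count its explosions in $(a,b]$, and let $\PP_{a,w}$ be its law when $W_a=w$. Then $U_\beta(t)$ has the law of $N(t,\infty)/\sigma$ under $\PP_{t,-\infty}$.

By \cite[Theorem 1.1]{N}, $\sigma U_\beta(t)$ has the law of an almost surely finite sum of infinitely many independent Bernoulli variables with parameters in $(0,1)$. In particular, all its exponential moments are finite. Put
\[
K_s(a,b)=\log\EE_{a,-\infty}e^{sN(a,b)/\sigma}.
\]
Solutions driven by the same Brownian motion do not cross. So changing the starting point from $-\infty$ to $w$ adds either $0$ or $1$ to the count. By the Markov property,
\begin{equation}\label{additive}
|K_s(a,\infty)-K_s(a,b)-K_s(b,\infty)|\le Q|s|,\qquad a\le b .
\end{equation}

The function $\Psi(t,\cdot)$ is continuous, concave, strictly increasing and unbounded, and it is smooth for $E>E_*(t)$. Direct integration gives
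\[
s_*(t):=\Psi(t,E_*(t))=\begin{cases}\frac83t^{3/2},&t\ge0,\\[2pt]-\frac{4\sqrt2}{3}|t|^{3/2},&t\le0.\end{cases}
\]
Define $t_s$ by $s_*(t_s)=s$. Then $\Psi(t,E(t,s))=s$ for $t\le t_s$, and $E(t,s)=E_*(t)$ for $t\ge t_s$. Both $E(t,s)$ and $\Lambda_t(s)$ are convex and nondecreasing in $s$, and they vanish at $s=0$. For $a>0$,
\[
E(a^2t,a^3s)=a^4E(t,s),\qquad\Lambda_{a^2t}(a^3s)=a^6\Lambda_t(s).
\]

For $t\ge0$ and $y=s_*(t)$, the function $\Lambda_t$ vanishes on $[0,y]$. Hence, for $u>0$,
\begin{equation}\label{J}
\sup_{s\ge0}(su-\Lambda_t(s))=yu+J(u,y),\qquad J(u,y):=\sup_{x\ge0}\big(xu-\Lambda_t(y+x)\big).
\end{equation}

\begin{lemma}\label{size}
Let $t\ge0$, $y=s_*(t)$ and $x,u>0$. Then
\[
\Lambda_t(y+x)\asymp\frac{x^2}{\log(2+y/x)},\qquad J(u,y)\asymp u^2\log(2+y/u).
\]
There is an absolute $\kappa\in(0,1)$ such that $J(\gamma u,y/\gamma)\ge\gamma^{2\kappa}J(u,y)$ for all $\gamma\ge1$.
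\end{lemma}

\begin{proof}
We have
\[
\partial_E\Psi=\int_\RR(A^2+2E)^{-1/2}dw\asymp(t^2+E)^{-1/4}\log(2+t^2/E).
\]
Indeed, by scaling we may take $t^2+E=1$, and then the only divergence is the logarithmic one at $w=\pm\sqrt t$ as $E\to0$. Let $s=y+x$ and $E=E(t,s)$. Integrating in $E$ gives $x\asymp E(t^2+E)^{-1/4}\log(2+t^2/E)$. It follows that $s\asymp(t^2+E)^{3/4}$ and $\log(2+y/x)\asymp\log(2+t^2/E)$. Thus
\[
E(t,s)\asymp s^{1/3}x/\log(2+y/x).
\]
Apply this at each $t'\in[t,t_s]$, with $s$ fixed. This interval has length $\asymp xs^{-1/3}$. On it $s-s_*(t')\le x$, and on its first half $s-s_*(t')\asymp x$. Integration gives the first estimate.

Put $L=\log(2+y/u)$. The first estimate shows that $\Lambda_t(y+x)\ge xu$ for $x\ge CuL$, so $J\le Cu^2L$. For $x=\varepsilon uL$ with $\varepsilon\le1$, it gives $\Lambda_t(y+x)\le C\varepsilon^2u^2L$. A small absolute $\varepsilon$ then yields $J\ge cu^2L$.

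By the second estimate there is an absolute $\varepsilon\in(0,1)$ with $J(\varepsilon u,y)\le\frac\varepsilon2J(u,y)$. Convexity in $u$ gives
\[
u\,\partial_uJ(u,y)\ge\frac{J(u,y)-J(\varepsilon u,y)}{1-\varepsilon}\ge(1+\kappa)J(u,y),\qquad\kappa=\varepsilon/2 .
\]
Since $J$ is homogeneous of degree two, $J(\gamma u,y/\gamma)=\gamma^{-2}J(\gamma^2u,y)\ge\gamma^{2\kappa}J(u,y)$.
\end{proof}

\section{Proof of Theorem \ref{count}}\label{second}

Fix $s\ne0$. The space-time generator of $W$ is $\cL=\partial_t+\frac{\sigma^2}2\partial_w^2+\sigma A\partial_w$. It satisfies $\cL e^{S/\sigma}=\cE[S]e^{S/\sigma}$, where
\[
\cE[S]=\tfrac12S_w^2+AS_w+\frac\sigma2S_{ww}+\frac1\sigma S_t .
\]
The first two terms do not involve $\beta$, and the coefficients of the other two add up to $Q$.

\begin{lemma}\label{verify}
Let $S$ be continuous on $[a,b]\times[-\infty,\infty]$ and $C^{1,2}$ in the interior, except that $S_{ww}$ may jump at $w=0$. Suppose that $S(t,\infty)-S(t,-\infty)\ge s$ and $\cE[S]\le m(t)$, with $m$ integrable. Then
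\[
\log\EE_{a,w}\exp\frac{sN(a,b)+S(b,W_b)-S(a,w)}\sigma\le\int_a^bm(t)\,dt .
\]
The same holds with all three inequalities reversed.
\end{lemma}

\begin{proof}
By It\^o's formula, $\exp\big((sN(a,t)+S(t,W_t))/\sigma-\int_a^tm\big)$ is a local supermartingale between explosions. Its jumps at explosions are nonpositive. It is dominated by a multiple of the integrable variable $e^{|s|N(a,b)/\sigma}$, so it is a supermartingale. With the reversed hypotheses it is a submartingale.
\end{proof}

For $w=-\infty$, the left side in Lemma \ref{verify} is within $2Q\|S\|_\infty$ of $K_s(a,b)$.

\subsection{The main test function}

With $E=E(t,s)$, set
\[
v=\sqrt{A^2+2E},\qquad r=v-A,\qquad S(t,w)=\int_{-\infty}^wr\,dw'.
\]
From now on $S$ denotes this function. For $t\le t_s$, the function $r$ has the sign of $s$, so $|S|\le|s|$, and $S(t,\infty)=s$. Since $\frac12r^2+Ar=E$, we have $\cE[S]=E+\frac\sigma2S_{ww}+\frac1\sigma S_t$.

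\begin{lemma}\label{middle}
For each $M>0$ there is a constant $C_M$, depending only on $M$, such that $|\cE[S]-E|\le C_MQ|s|^{1/3}$ whenever $-M|s|^{2/3}\le t<\max(t_s,0)$ and $t\neq t_s$.
\end{lemma}

\begin{proof}
By scaling, it suffices to bound $S_{ww}=-2wr/v$ and $S_t$ when $s=\pm1$.

Let $s=1$. Then $0<E\le C_M$ and $0\le r/v\le2$. Where $A>0$ we also have $r/v\le E/A^2$. So $r/v\le C_M/(1+w^4)$, which bounds $S_{ww}$. Next, $r_t=(E_t+r)/v$ has integral zero. Therefore $|E_t|\int1/v=\int r/v$, and $|S_t|\le2\int r/v\le C_M$.

Let $s=-1$, so that $t<0$. Then $v^2\ge A^2-t^2\ge2|t|w^2$. The function $|r|$ decreases in $|w|$ and is at most $|t|$ at $w=0$. Hence $|S_{ww}|\le\sqrt{2|t|}$ and $|wr|\le\int|r|$. Euler's identity for the scaling is
\[
2tS_t=3S-wr-3s\,\partial_sS .
\]
For $t<t_s$, the function $\partial_sr=\partial_sE/v$ is positive with integral one, so $0\le\partial_sS\le1$. This gives $|S_t|\le C/|t_s|$. For $t_s<t<0$ we have $\partial_sS=0$ and $\int|r|=|s_*(t)|$, so $|S_t|\le C|t|^{1/2}$.
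\end{proof}

As $t\to-\infty$, the error $\cE[S]-E$ decays only like $1/|t|$. Integrating it would cost a logarithm. We remove its leading part.

\begin{lemma}\label{far}
There is an absolute $M_0\ge1$ such that, with $T=M_0(|s|+Q)^{2/3}$, we have $T>|t_s|$ and
\[
\Big|K_s(a,-T)-\int_a^{-T}E(t,s)\,dt\Big|\le CQ|s|\qquad\text{for all }a\le-T .
\]
\end{lemma}

\begin{proof}
Write $t=-\ell^2$, $w=\ell\tan\phi$, $2E=\eta\ell^4$ and $\varepsilon=s/\ell^3$. Then
\[
v=\frac{\ell^2\sqrt{1+\eta\cos^4\phi}}{\cos^2\phi},\qquad r\,dw=\frac{\ell^3\eta\,d\phi}{1+\sqrt{1+\eta\cos^4\phi}}.
\]
The equation $\Psi=s$ becomes $\varepsilon=\pi\eta/2+O(\eta^2)$, so $\eta$ is a smooth function of $\varepsilon$ near $0$. Take $M_0$ large. For $t\le-T$ we then have $\ell^3\ge Q$ and $S=s\Gamma(\phi,\varepsilon)$. Here $\Gamma$ is a fixed smooth function on a compact rectangle $[-\frac\pi2,\frac\pi2]\times[-\varepsilon_0,\varepsilon_0]$, and $\Gamma(\phi,0)=\frac12+\phi/\pi$.

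Using $\phi_w=\cos^2\phi/\ell$, $\phi_t=\sin\phi\cos\phi/(2\ell^2)$ and $\varepsilon_t=3\varepsilon/(2\ell^2)$, we find
\[
S_{ww}=\frac{s}{\pi\ell^2}\big(-2\cos^3\phi\sin\phi+O(\varepsilon)\big),\qquad
S_t=\frac{s}{2\pi\ell^2}\big(\sin\phi\cos\phi+O(\varepsilon)\big).
\]
Therefore
\[
\cE[S]=E-s\ell^{-2}g'(\phi)+O(Qs^2\ell^{-5}),\qquad g(\phi)=\frac1{4\pi}\Big(\frac{\cos^2\phi}\sigma-\sigma\cos^4\phi\Big).
\]
Let $D=s\ell^{-3}g(\phi)$. It vanishes at $w=\pm\infty$, and $|D|\le C|s|$. We have
\[
\cE[S+D]-\cE[S]=vD_w+\tfrac12D_w^2+\frac\sigma2D_{ww}+\frac1\sigma D_t .
\]
The first term equals $s\ell^{-2}g'(\phi)+O(Qs^2\ell^{-5})$. The second is $O(Q^2s^2\ell^{-8})$, and the last two are $O(Q^2|s|\ell^{-5})$. Hence
\[
|\cE[S+D]-E|\le CQ|s|(|s|+Q)|t|^{-5/2}.
\]
The integral of the right side over $t\le-T$ is at most $CQ|s|$. Now apply Lemma \ref{verify} to $S+D$ in both directions.
\end{proof}

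\subsection{Crossing the barrier}

For $s>0$ and $t\ge t_s$, an explosion is at least as costly, to leading order, as the reward $e^{s/\sigma}$ that it earns. The first part of the next lemma is used for \eqref{laplace}. The second part will give the exact upper endpoint in \eqref{range}.

\begin{lemma}\label{barrier}
Let $s\ge Q$ and $F(t,w)=\EE_{t,w}e^{sN(t,\infty)/\sigma}$.
\begin{enumerate}
\item[(i)] For $t\ge t_s$, we have $0\le K_s(t,\infty)\le C\sigma^2$.
\item[(ii)] For all $w$, we have $|\log F(t_s,w)-S(t_s,w)/\sigma|\le CQ^2\log(2+s/Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=e^{s/\sigma}$, $\ell=\sqrt{t_s}$ and $L=\log(2+s/Q)$. Then $s=\frac83\ell^3$ and
\[
S_0(w):=S(t_s,w)=\int_{-\infty}^w2(\ell^2-x^2)_+\,dx .
\]
Note that $\log(Qs)\le CQ^2L$.

\emph{Upper bounds.} Let $d=\frac15\sqrt{\sigma/\ell}$. Since $\sigma\le2s$, we have $d\le\ell/2$. Choose a smooth nondecreasing $\chi$ that equals $0$ below $-\ell$ and $1$ above $-\ell+d$, with $\chi'\le2/d$. With $\Theta(t,w)=2(tw-w^3/3)$, define
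\[
h(t,w)=\frac1{Z(t)}\int_{-\infty}^w\chi(x)e^{\Theta(t,x)/\sigma}dx,
\]
where $Z(t)$ is chosen so that $h(t,\infty)=1$. Increasing $t$ tilts this probability density to the right, so $h_t\le0$. It follows that $\cL h\le\frac{\sigma^2}2\chi'e^{\Theta/\sigma}/Z$.

Let $t\ge t_s$. On $[-\ell,-\ell+d]$ we have $\Theta\le-s/2+\sigma$. On $[\ell-d,\ell]$ we have $\Theta\ge s/2-\sigma+\ell(t-t_s)$, which bounds $Z$ from below. Hence
\[
z\,\cL h\le C\sigma\ell\,e^{-\ell(t-t_s)/\sigma}.
\]
The function $G=1+(z-1)h$ increases from $1$ to $z$ in $w$, and $\cE[\sigma\log G]=\cL G/G$ obeys the same upper bound. Lemma \ref{verify} with $b\to\infty$ gives
\[
F(t,w)\le e^{C\sigma^2}G(t,w),\qquad t\ge t_s .
\]
Taking $w=-\infty$ proves (i).

For $|w|\le\ell$, the function $\Theta(t_s,w)=S_0(w)-s/2$ is increasing. So $zh(t_s,w)\le C(\ell/d)e^{S_0(w)/\sigma}$, and $\ell/d\le5\sqrt{Qs}$. For $|w|>\ell$ we have $G(t_s,w)\le e^{S_0(w)/\sigma}$. This proves the upper bound in (ii).

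\emph{Lower bound.} Since $F$ increases in $w$ and $S_0$ is constant above $\ell$, we may assume $\xi_0:=w/\ell<1$. If $1+\xi_0\le\sqrt{Q/s}$, then $S_0(w)\le Q$, and the bound $F\ge1$ suffices. Otherwise $j:=\log\frac2{1+\xi_0}\le2L$, and we use $F(t_s,w)\ge z\,\PP_{t_s,w}(N(t_s,\infty)\ge1)$.

Let $f$ be a smooth, compactly supported, deterministic function on $[t_s,\infty)$. If $W$ never explodes, integration by parts and the inequality $-2ff'W-\sigma f^2W^2\le f'^2/\sigma$ give
\[
\int f^2dB\le q(f):=-\frac{wf(t_s)^2}\sigma+\frac1{\sigma^2}\int f'^2dt+\int tf^2dt .
\]
The probability of an explosion is therefore at least $\tail(\rho)$, where $\rho=q(f)/(\int f^4)^{1/2}$. By approximation we may take a hyperbolic secant, as in the right tail bound of \cite{RRV}:
\[
f=\sqrt{1-\xi^2},\qquad\xi=\tanh\big(\sigma\ell(t-t_s)+\operatorname{artanh}\xi_0\big).
\]
Let $b=\int_{\xi_0}^1(1-\xi^2)d\xi$, so that $2\ell^3b=s-S_0(w)$. Changing variables to $\xi$ gives $\int f^4=b/(\sigma\ell)$ and $q(f)=2\ell b/\sigma+j/(\sigma\ell)^2$. Thus
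\[
\frac{\rho^2}2=\frac{s-S_0(w)}\sigma+\frac{2j}{\sigma^2}+\frac{j^2}{2b\sigma^3\ell^3}.
\]
We have $b\ge(1-\xi_0)^2/3$, and $j\le1-\xi_0$ if $\xi_0\ge0$. So $j^2/b\le CL^2$ in all cases. As $L\le2s/Q$, the last two terms are at most $CQ^2L$. In particular $\rho^2\le CQs$. The bound $\tail(\rho)\ge ce^{-\rho^2/2}/(1+\rho)$ completes the proof.
\end{proof}

\subsection{Proof of \eqref{laplace}}

We must show that $|K_s(t,\infty)-\Lambda_t(s)|\le CQ|s|$. By \eqref{additive}, we may cut the time axis into a bounded number of intervals and treat each separately. By Lemma \ref{far}, we may assume $t\ge-T$.

\emph{Case 1: $s\ge Q$.} Here $T\le Cs^{2/3}$. If $t<t_s$, Lemmas \ref{verify} and \ref{middle} give an error of at most $CQs$ on $[t,t_s]$. Beyond $t_s$ we have $E=0$, and Lemma \ref{barrier}(i) gives an error of at most $C\sigma^2\le CQs$.

\emph{Case 2: $|s|\le Q$, or $s<0$ and $t\ge0$.} In both situations $t\ge-CQ^{2/3}$. Scaling gives $\Lambda_t(Q)\le CQ^2$, and Case 1 then gives $K_Q(t,\infty)\le CQ^2$. A convex nondecreasing function $f$ with $f(0)=0$ satisfies $|f(s)|\le|s|f(Q)/Q$ for all $s\le Q$. So $K_s(t,\infty)$ and $\Lambda_t(s)$ are both $O(Q|s|)$.

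\emph{Case 3: $s\le-Q$ and $t<0$.} Times before $t_s$ are handled as in Case 1, and positive times by Case 2. It remains to treat an interval $[a,0]$ with $a\ge t_s$. There $E=-t^2/2$ and $S(t,\infty)=s_*(t)\ge s$. Lemmas \ref{verify} and \ref{middle} give $K_s(a,0)\le\int_a^0E+CQ|s|$.

For the other direction, put $\theta=|s|^{1/3}$. Let $dY=\sigma\,dB-\sigma\theta Y\,dt$ with $Y_a=0$. Then $Y_t$ is a centered Gaussian variable with variance $m_t\le\sigma/(2\theta)\le Q/\theta\le\theta^2$. Monotonicity in the starting point, Girsanov's formula and Jensen's inequality give
\[
K_s(a,0)\ge\log\PP_{a,0}(N(a,0)=0)\ge-\frac12\int_a^0\EE\big(Y_t^2+|t|+\theta Y_t\big)^2dt .
\]
The expectation equals $t^2+(2|t|+\theta^2)m_t+3m_t^2\le t^2+CQ\theta$. Since $|a|\le C\theta^2$, we get $K_s(a,0)\ge\int_a^0E-CQ|s|$. This proves \eqref{laplace}.

\subsection{Proof of \eqref{sandwich}}

\begin{lemma}\label{bernoulli}
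Let $N$ be a sum of infinitely many independent Bernoulli variables with summable parameters in $(0,1)$. Let $K(\theta)=\log\EE e^{\theta N}$. Then for all $x\in\RR$,
\[
\tail(\zeta_K(x+C))\le\PP(N\ge x)\le\tail(\zeta_K(x-C)).
\]
\end{lemma}

\begin{proof}
Let $X$ be $N$ or $-N$. In this proof $K$ denotes the cumulant generating function of $X$, and $H=\tail\circ\zeta_K$. We will find an absolute $D$ such that for $x=K'(\theta)$ with $\theta\ge0$,
\begin{equation}\label{goal}
\PP(X\ge x+D)\le H(x),\qquad H(x+D)\le\PP(X\ge x-D).
\end{equation}
The tilted means of $N$ fill $(0,\infty)$. So the two choices of $X$ together show, for $X=N$ and all $x>0$, that $\PP(N\ge x+2D)\le H(x-D)$ and $H(x+D)\le\PP(N\ge x-D)$. For $x\le0$ the right sides equal $1$. The lemma follows with $C=3D$.

Let $\PP^\theta$ be the law tilted by $e^{\theta X}$. Under it, $X$ is again a Bernoulli sum up to sign, with mean $x$ and variance $V=K''(\theta)$. By the Berry--Esseen theorem, its distribution function is within $V^{-1/2}$ of the normal one with the same mean and variance. Combining this with Chebyshev's inequality for $V\le100$ gives
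\begin{equation}\label{local}
\max_n\PP^\theta(X=n)\le\frac C{\sqrt{1+V}},\qquad\PP^\theta(|X-x|\le20)\ge\frac c{\sqrt{1+V}}.
\end{equation}
We also have $|K'''|\le K''$, and $\zeta:=\zeta_K(x)$ satisfies $\zeta^2=2\int_0^\theta yK''(y)\,dy$.

Let $\varphi$ be the standard normal density, and put
\[
P(a)=\EE^\theta\big[e^{-\theta(X-x)};X\ge x+a\big],\qquad R(y)=\int_0^\infty e^{-yw}\varphi(w)\,dw .
\]
Then $\PP(X\ge x+a)=e^{-\zeta^2/2}P(a)$ and $H(x)=e^{-\zeta^2/2}R(\zeta)$. For $y\ge0$ we have $R(y)\asymp(1+y)^{-1}$ and $|R'(y)|\le C(1+y)^{-2}$. Since $R$ decreases and $\zeta_K(x+D)^2\ge\zeta^2+2\theta D$,
\begin{equation}\label{decay}
H(x+D)\le e^{-\theta D}H(x).
\end{equation}
Let $M\ge1$ be a large absolute constant, which is fixed in the first case below.

\emph{Suppose $\theta\le1/M$ and $V\ge M^2$.} Then $\zeta=\theta\sqrt V(1+O(\theta))$, so $R(\zeta)=R(\theta\sqrt V)+O(V^{-1/2})$. The function $y\mapsto e^{-\theta y}\mathbf 1_{y\ge\pm M}$ has total variation at most $2e$. Hence
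\[
P(\pm M)=\int_{\pm M/\sqrt V}^\infty e^{-\theta\sqrt Vw}\varphi(w)\,dw+O(V^{-1/2}).
\]
The implied constants do not depend on $M$. The integrand is at least $\varphi(1)/e$ for $|w|\le M/\sqrt V$. So $P(M)\le R(\zeta)\le P(-M)$ when $M$ is large, and \eqref{goal} holds for $D\ge M$.

\emph{Suppose $\theta\le1/M$ and $V<M^2$.} Then $\operatorname{Var}X\le eM^2$, $0\le x-\EE X\le eM$ and $\zeta\le2$. Thus $\tail(2)\le H(x)\le\frac12$, and Chebyshev's inequality gives \eqref{goal} for large $D$.

\emph{Suppose $\theta>1/M$.} Then $V/(eM^2)\le\zeta^2\le\theta^2e^\theta V$, so
\[
ce^{-2\theta}\le R(\zeta)\sqrt{1+V}\le C .
\]
By \eqref{local}, $P(D)\sqrt{1+V}\le Ce^{-\theta D}$ and $P(-20)\sqrt{1+V}\ge ce^{-20\theta}$. For large $D$ this gives $P(D)\le R(\zeta)$ and $P(-20)\ge e^{-\theta D}R(\zeta)$. With \eqref{decay}, this proves \eqref{goal}.
\end{proof}

Now let $K(s)=\log\EE e^{sU_\beta(t)}$. By \eqref{laplace}, $|K(s)-\Lambda_t(s)|\le\delta|s|$ with $\delta=CQ$. Comparing each supremum in the definition of $\zeta$ gives
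\[
\zeta_{\Lambda_t}(u-\delta)\le\zeta_K(u)\le\zeta_{\Lambda_t}(u+\delta).
\]
Lemma \ref{bernoulli}, applied to $\sigma U_\beta(t)$, costs a further shift of $C/\sigma\le CQ$. This proves \eqref{sandwich}. Using \eqref{sandwich} for both $\beta$ and $\beta'$, we obtain
\begin{equation}\label{compare}
\PP\big(U_{\beta'}(t)\ge u+C(Q_\beta+Q_{\beta'})\big)\le\PP(U_\beta(t)\ge u)\qquad\text{for all }t,u .
\end{equation}
The same holds with $\beta$ and $\beta'$ exchanged, so the quantile coupling has the stated property. \qed

\section{Proof of Theorem \ref{main}}\label{first}

At the upper endpoint of \eqref{range}, the two right tails have the same leading exponent. There we cannot afford a shift of even one rank, so we first sharpen Theorem \ref{count} for $t\ge0$.

\begin{lemma}\label{right}
Let $t\ge0$ and $y=\frac83t^{3/2}$. Let $u=k/\sigma$ for an integer $k\ge1$, and put $\bar u=u+Q$. Then
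\[
\big|\log\PP(U_\beta(t)\ge u)+yu+J(u,y)\big|\le CQ\bar u\log(2+y/\bar u).
\]
\end{lemma}

\begin{proof}
Write $K(s)=K_s(t,\infty)$. For $s\ge y+Q$, the Markov property gives
\[
K(s)=\log\EE_{t,-\infty}\big[e^{sN(t,t_s)/\sigma}F(t_s,W_{t_s})\big].
\]
Replace $F$ by $e^{S/\sigma}$ using Lemma \ref{barrier}(ii), and then apply Lemmas \ref{verify} and \ref{middle} on $[t,t_s]$. No boundary term is lost, because $S(t,-\infty)=0$. We have $s^{1/3}(t_s-t)\le C(s-y)$ and $\log(2+s/Q)\le\log(2+y/Q)+(s-y)/Q$. Therefore
\begin{equation}\label{refined}
|K(s)-\Lambda_t(s)|\le CQ(s-y)_++CQ^2\log(2+y/Q).
\end{equation}
Both $K$ and $\Lambda_t$ are nonnegative and nondecreasing for $s\ge0$, and $\Lambda_t(y+Q)\le CQ^2$ by Lemma \ref{size}. So \eqref{refined} holds for all $s\ge0$.

Put $L=\log(2+y/\bar u)$ and $\Delta=Q\bar uL$. Since $x\log(2+y/x)$ increases in $x$, we have $\Delta\ge Q^2\log(2+y/Q)$. Let $M$ be a large absolute constant. For $0\le s\le y+M\bar uL$, the right side of \eqref{refined} is $O(\Delta)$. For larger $s$, Lemma \ref{size} gives $\Lambda_t(s)\ge cM\bar u(s-y)$. In that range both $su-\Lambda_t(s)$ and $su-K(s)$ are at most $yu+O(\Delta)$, which is also their value at $s=y$. By \eqref{J},
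\[
I:=\sup_{s\ge0}(su-K(s))=yu+J(u,y)+O(\Delta).
\]

Chernoff's bound gives $\PP(U_\beta(t)\ge u)\le e^{-I}$. For the converse, tilt by $e^{sU_\beta(t)}$, choosing $s\in\RR$ so that the Bernoulli sum $\sigma U_\beta(t)$ has mean $k$. Darroch \cite{Da} proved that if the mean of a finite sum of independent Bernoulli variables is an integer, then it is a mode. This extends to infinite sums: replace the tail of the series by one Bernoulli variable with the same mean and pass to the limit. The tilted variance is at most $k$, so Chebyshev's inequality shows that the tilted mass at $k$ is at least $c/\sqrt k$.

If $s\ge0$, undoing the tilt gives $\PP(U_\beta(t)\ge u)\ge ce^{-I}/\sqrt k$. If $s<0$, the same bound holds, because the tilt lowers the variable stochastically and $I\ge0$. Finally, $\log(\sqrt k/c)\le Ck\le CQu\le C\Delta$.
\end{proof}

We now change the notation of Theorem \ref{main}. Write $Q'=Q_{\beta'}$ and
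\begin{gather*}
X=(\beta/4)^{1/3}\lambda_k^\beta,\qquad X'=(\beta'/4)^{1/3}\lambda_{k'}^{\beta'},\\
u=k\sqrt\beta/2,\qquad u'=k'\sqrt{\beta'}/2,\qquad\alpha=(\beta'/\beta)^{1/3}\gamma^{2/3}.
\end{gather*}
Then $\PP(X>t)=\PP(U_\beta(t)\ge u)$, and likewise for $X'$. The domination in question is $X\succeq\gamma^{2/3}X'$, and \eqref{range} reads $1\le\gamma\le u'/u$.

\medskip
\emph{Sufficiency.} Assume that $1\le\gamma\le u'/u$ and that $u'-u\ge(M+1)(Q+Q')$, with $M$ a large absolute constant. By \eqref{compare}, $X\succeq X'$. For $t\le0$ this gives
\[
\PP(\gamma^{2/3}X'>t)\le\PP(X'>t)\le\PP(X>t).
\]
For $t>0$, the probability $\PP(\gamma^{2/3}X'>t)$ increases with $\gamma$. So we may take $\gamma=u'/u$. It then remains to compare the tails of $u^{2/3}X$ and $u'^{2/3}X'$ on the positive half line.

We may also assume $u\ge Q/2$. If this fails, then $\beta<2$, and we raise $\beta$ with $k$ fixed until $u=Q/2$. This happens by the time $\beta=2$. Along the way $Q$ decreases, and $u$ grows by at most half the original $Q$. By \eqref{pedreira}, the variable $u^{2/3}X=(\beta k/4)^{2/3}\lambda_k^\beta$ decreases stochastically. It therefore suffices to treat the new $\beta$, for which $u'-u\ge M(Q+Q')$ still holds. We let $\gamma=u'/u$ refer to the new value.

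Now $u\ge Q/2$ and $u'\ge MQ'$. By Lemma \ref{size}, the errors in Lemma \ref{right} are at most $CQ/u$ and $CQ'/u'$ times the respective values of $J$. Let $t>0$ and $y=\frac83t^{3/2}$. Since $(y/\gamma)u'=yu$, there is an absolute $C_1$ such that
\begin{align*}
-\log\PP(X>t)&\le yu+(1+C_1Q/u)\,J(u,y),\\
-\log\PP(\gamma^{2/3}X'>t)&\ge yu+(1-C_1Q'/u')\,J(\gamma u,y/\gamma).
\end{align*}
We have $\gamma\ge1+MQ/u$ with $Q/u\le2$, and $1/\gamma\le1-MQ'/u'$. Let $\kappa$ be as in Lemma \ref{size}. Concavity of $x^\kappa$ gives
\[
\gamma^\kappa\ge1+\frac{(1+2M)^\kappa-1}2\cdot\frac Qu,\qquad\gamma^{-\kappa}\le1-\kappa M\frac{Q'}{u'}.
\]
For large $M$, it follows that $1+C_1Q/u\le\gamma^\kappa$ and $1-C_1Q'/u'\ge\gamma^{-\kappa}$. Since $J(\gamma u,y/\gamma)\ge\gamma^{2\kappa}J(u,y)$, we conclude that
\[
-\log\PP(X>t)\le yu+\gamma^\kappa J(u,y)\le-\log\PP(\gamma^{2/3}X'>t).
\]

\medskip
\emph{Necessity.} Fix any $\beta$ and $k$, and let $t\to\infty$. Lemmas \ref{size} and \ref{right} give
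\[
\log\PP(X>t)\sim-\tfrac83ut^{3/2}.
\]
For the left tail, take $s=s_*(-t)$, so that $\Lambda_{-t}(s)=-t^3/6$. By \eqref{laplace} and Markov's inequality,
\[
\PP(X\le-t)\le\exp\big(-t^3/6+|s|(u+CQ)\big),\qquad|s|=\tfrac{4\sqrt2}3t^{3/2}.
\]
A matching lower bound follows from $\lambda_k^\beta\le\lambda_1^\beta$ and the estimate $\log\PP(TW_\beta<-a)\sim-\beta a^3/24$ of \cite{RRV}. Thus $\log\PP(X\le-t)\sim-t^3/6$.

If $X\succeq\gamma^{2/3}X'$, the right tails force $u\le u'/\gamma$, and the left tails force $\gamma\ge1$. This is \eqref{range}, and Theorem \ref{main} is proved. \qed

\medskip
It remains to justify the comment on hypothesis \eqref{gap}. For fixed $\beta$ and $k$, the expansions of Liu and Zhang \cite[Theorems 1.1 and 1.2]{LZ} give
\[
\log\PP(X\le-t)=-\frac{t^3}6+\frac{2\sqrt2}3\big(k\sqrt\beta-Q_\beta\big)t^{3/2}+o(t^{3/2}),\qquad t\to\infty .
\]
So domination at $\alpha=(\beta'/\beta)^{1/3}$ requires $k'\sqrt{\beta'}-k\sqrt\beta\ge Q_{\beta'}-Q_\beta$. Hence \eqref{range} alone is not sufficient. For fixed $\beta$, the right side of \eqref{gap} cannot be replaced by $o(Q_{\beta'})$ as $\beta'\to0$ or as $\beta'\to\infty$.

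\end{document}
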